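# Unlabeled Compressive Sensing under a Majority of Data-Dependent Mismatches: An Efficient Estimator and Matching Low-Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable estimators for unlabeled compressive sensing usually treat permuted measurements as gross errors. We show that much more is possible if one uses the fact that the errors come from a permutation. We consider a $k$-sparse vector in $\mathbb R^p$ and $n$ Gaussian measurements. A fraction $\alpha$ of them, at unknown positions independent of the data, stay in place, and an adversary permutes the rest. We also have $m$ known correspondences that the adversary does not see. For every fixed $\alpha>0$ and bounded noise-to-signal ratio, a quadratic program attains any fixed relative accuracy with $n=O(k^2\log^2p)$ and $m=O(1)$. Let $J\ge1$ be an integer and let $k$ be a power of $p$ below $\sqrt p$. When $n=k^a$ with $2J<a<2J+2$ and $m$ is polylogarithmic, we attain relative error $O(\alpha^{-1/(2J)}/\sqrt{\log n})$ in polynomial time. For $\alpha$ below a constant depending on $J$, we prove a matching lower bound in the low-degree polynomial framework. It allows up to a small multiple of $k\log p$ known correspondences, and it uses a perturbation of the measurements of norm $O(\log n)$. In the same regime and the same sense, gross errors at the same positions rule out relative error $0.99$, even if they sum to zero.

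## 1 Introduction

In unlabeled sensing, a vector $\beta^*\in\mathbb R^p$ is to be estimated from

$$y=PA\beta^*+w,\tag{1}$$

where $A\in\mathbb R^{N\times p}$ is known, $w$ is noise and $P$ is an unknown permutation matrix. The model describes faulty record linkage and faulty point matching in image registration.

Identifiability was settled by Unnikrishnan et al. (2018) and, for sparse $\beta^*$, by Peng et al. (2021). Information-theoretic thresholds under noise appear in Lufkin et al. (2024) and Gong et al. (2026). Lattice reduction handles arbitrary permutations, but it needs $N>p$ and essentially exact measurements (Hsu et al., 2017).

The usual tractable approach writes $PA\beta^*=A\beta^*+e$ and treats $e$ as a sparse vector of gross errors (Nguyen & Tran, 2012; Slawski & Ben-David, 2019; Zhang & Li, 2023). When the errors may depend on $A$, the guarantees for such methods need most measurements to be correct. For instance, $\ell_1$ regression tolerates a fraction $0.239$ of adaptively placed errors (Dwork et al., 2007; Karmalkar & Price, 2019).

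If only a small fraction $\alpha$ is correct, list-decodable regression applies, at a cost of $p^{\mathrm{poly}(1/\alpha)}$ in time and samples (Karmalkar et al., 2019; Raghavendra & Yau, 2020). Statistical query bounds support this cost when the covariates can be corrupted too (Diakonikolas et al., 2021). Computational barriers for clean covariates and contaminated responses are given by Diakonikolas et al. (2026).

**Two kinds of prior information:** Sresth et al. (2025) add $m$ known correspondences to the gross-error formulation, and prove error bounds when few of the other measurements are mismatched. They also observe that a permutation forces $\sum_ie_i=0$, and find that imposing this constraint barely changes their estimates. This leaves two questions. Does knowing that the errors come from a permutation help an efficient algorithm? And what do a few known correspondences contribute?

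We study both when most measurements are mismatched and the mismatches depend on the data. Such dependence is natural, since matching algorithms confuse items that look alike. It is also the source of the difficulty. If $P$ is independent of the data, then $\mathbb E[A^Ty]$ is a multiple of $\beta^*$. A data-dependent $P$ can cancel this correlation entirely.

### 1.1 Our Contribution

The following results hold in the model of Section 2.

1. We give a polynomial-time estimator that tolerates any fixed fraction of mismatches below one (Theorem 1). For fixed accuracy it needs $O(k^2\log^2p)$ measurements and $O(1)$ known correspondences. The exponent of $k$ does not depend on $\alpha$. Without sparsity, a closed-form variant needs $O(p)$ measurements (Theorem 2).

2. For small $\alpha$ and polynomial sample sizes, we show that its error is optimal up to a constant, in the low-degree sense (Theorem 3 and Corollary 1). The optimal rate is $\alpha^{-1/(2J)}/\sqrt{\log n}$, and $J$ increases by one each time $\log_kn$ passes an even integer.

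3. We separate permutations from gross errors. For every fixed power of $k$, once $\alpha$ is small enough, that many measurements with zero-sum gross errors do not permit relative error $0.99$, in the low-degree sense.

4. We describe the role of known correspondences for small $\alpha$. With none, $\beta^*$ is not identifiable. Polylogarithmically many attain the optimal rate, and it does not improve until there are order $k\log p$ of them.

Several ingredients are adapted from other problems. Selecting the largest measurements is common in phase retrieval (Wang et al., 2018), and thresholding moments is common in sparse PCA (Deshpande & Montanari, 2016). Combining a few trusted samples with many untrusted ones is the semi-verified model of Charikar et al. (2017). The exponent $1/(2J)$ is familiar from list-decodable mean estimation (Diakonikolas et al., 2018; 2022; Kothari & Steinhardt, 2017). The lower bounds use Gaussian moment matching (Diakonikolas et al., 2017; Damian et al., 2024). To our knowledge, the new points are the use of the permutation constraint in the tails, and a moment-matching construction that can be realized by a permutation.

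| Symbol | Meaning |
|---|---|
| $p,\ k$ | dimension and sparsity of $\beta^*$ |
| $m,\ n$ | numbers of labeled and possibly mismatched measurements |
| $\Omega,\ \alpha$ | unknown set of measurements kept in place, with $\lvert\Omega\rvert\ge\alpha n$ |
| $\sigma,\ \nu$ | noise level, and $\nu=(\lVert\beta^*\rVert_2^2+\sigma^2)^{1/2}$ |
| $J,\ t$ | parameters of the estimator: moment order $2J$ and tail depth $t$ |

Table 1: Main symbols.

## 2 Problem Formulation and Notations

We observe $A_1\in\mathbb R^{m\times p}$, $A_2\in\mathbb R^{n\times p}$ and

$$y_1=A_1\beta^*+w_1,\qquad y_2=P(A_2\beta^*+w_2)+\zeta.\tag{2}$$

We make the following assumptions.

(C1) The entries of $A_1,A_2$ are $\mathcal N(0,1)$ and those of $w_1,w_2$ are $\mathcal N(0,\sigma^2)$, all independent.

(C2) The vector $\beta^*\neq0$ is fixed and $k$-sparse, and $p\ge3$.

(C3) There is an unknown set $\Omega\subset[n]$, independent of the matrices and the noise, with $|\Omega|\ge\alpha n$.

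(C4) The permutation $P$ fixes every index in $\Omega$, and $\|\zeta\|_2\le\nu\log n$. Otherwise $(P,\zeta)$ is an arbitrary, possibly randomized, function of $(\beta^*,\Omega,A_2,w_2)$.

In (2) the noise travels with the measurement. If $P$ ignores the noise and $\zeta=0$, this is equivalent to (1). The term $\zeta$ has root-mean-square size at most $\nu n^{-1/2}\log n$ and may be viewed as rounding error. Our upper bounds allow $\zeta=0$. Our lower bounds use a nonzero $\zeta$.

For comparison, the *zero-sum gross-error model* replaces the second equation of (2) by

$$y_2=A_2\beta^*+w_2+e+\zeta,\qquad e_\Omega=0,\qquad \textstyle\sum_ie_i=0,\tag{3}$$

where $e$ is otherwise as arbitrary as $P$. It contains the permutation model.

We write $g$ for a standard normal variable, $\varphi$ for its density and $\bar\Phi$ for its upper tail. The orthonormal Hermite polynomials are $h_j$. The Hermite tensor $H_j(a)$ is the symmetric tensor with $\langle H_j(a),v^{\otimes j}\rangle=h_j(\langle a,v\rangle)$ for all unit $v$. For example, $H_2(a)=(aa^T-I)/\sqrt2$. For $a\sim\mathcal N(0,I)$ we have $\mathbb E\langle H_j(a),\Theta\rangle^2\le\|\Theta\|_F^2$, with equality for symmetric $\Theta$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of tensors are entrywise. The rows of $A_2$ are $a_1,\dots,a_n$. Constants $C$ depend only on $J$ unless stated otherwise.

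## 3 The Tail-Moment Estimator

Gross errors can flood the upper tail of $y_2$ with false values. A permutation cannot, because it preserves the number of large values. Hence a fraction of order $\alpha$ of the largest measurements are correctly matched, however far into the tail we look. The corresponding rows have a large component along $\beta^*$, and even moments of the rows cannot cancel it.

These moments also reveal directions planted by the adversary. We will show that there are few such directions, so a few known correspondences can sort them out.

---

**Algorithm 1** Tail-Moment Estimator

**Input:** $A_1,y_1,A_2,y_2$ and $k$. **Parameters:** an integer $J\ge1$ and a real $t$.

1. Set $M=\lceil ne^{-t^2}\rceil$ and $L=5t\sqrt k$. Let $\mathcal I$ index the $M$ largest entries of $y_2$.
2. For $j=2,4,\dots,2J$, form $T_j=M^{-1}\sum_{i\in\mathcal I}H_j(a_i)$. Obtain $\tilde T_j$ by zeroing the entries of magnitude at most $L^{-j}$.
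3. Reshape $\tilde T_j$ into a $p\times p^{j-1}$ matrix $B_j$, and set $W=\sum_jB_jB_j^T$.
4. With $\hat\mu=A_1^Ty_1/m$ and $\hat\nu=\|y_2\|_2/\sqrt n$, return
$$\hat\beta=\underset{\|b\|_1\le2\hat\nu\sqrt k}{\arg\min}\ \|b\|_2^2+(b-\hat\mu)^TW(b-\hat\mu).\tag{4}$$

---

For fixed $J$ the running time is polynomial. Neither $\alpha$ nor $\sigma$ is needed.

### 3.1 Theoretical Guarantees

The next two lemmas assume the hypotheses of Theorem 1 below. All proofs are in the supplementary material.

**Lemma 1 (Few large directions).** *With probability at least $0.98$, for every set $\mathcal I\subset[n]$ of size $M$ and every even $j\le2J$, we have $\|\tilde T_j\|_F\le3(et)^j$.*

**Lemma 2 (Correct matches in the tail).** *Suppose $\nu=1$. With probability at least $0.98$, for all $P,\zeta$ allowed by (C4), the set $\mathcal I$ contains a subset $Q$ with $|Q|\ge\alpha M/80$ such that*

$$\Big|\frac1{|Q|}\sum_{i\in Q}\langle a_i,v\rangle\Big|\ge t|\langle\beta^*,v\rangle|-1\quad\text{whenever }\|v\|_2=1,\ \|v\|_1\le L.$$

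**Theorem 1.** *For each $J\ge1$ there is a constant $C$ with the following property. Assume (C1)–(C4), $t\ge C$, $t^{-2J}\le\alpha\le1$, and*

$$n\ge e^{3t^2}(k\log p)^{2J},\qquad m\ge t^{4J+2}.$$

*Then, with probability at least $0.9$, Algorithm 1 satisfies*

$$\|\hat\beta-\beta^*\|_2\le C\nu\,\frac{\alpha^{-1/(2J)}}{t}.\tag{5}$$

Without sparsity, take $J=1$ and obtain $\tilde T_2$ from $T_2$ by zeroing the *eigenvalues* of magnitude at most one. Set $W=\tilde T_2^2$ and $\hat\beta=(I+W)^{-1}W\hat\mu$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Assume (C1)–(C4) with $k=p$, and let $t\ge C$, $t^{-2}\le\alpha\le1$, $n\ge e^{3t^2}p$ and $m\ge t^6$. Then this variant satisfies $\|\hat\beta-\beta^*\|_2\le C\nu/(t\sqrt\alpha)$ with probability at least $0.9$.*

**Remarks on Theorems 1 and 2:**

1. Take $J=1$ and $t=C/(\epsilon\sqrt\alpha)$. Error $\epsilon\nu$ is then attained with $n=e^{O(1/(\alpha\epsilon^2))}k^2\log^2p$ and $m=O((\alpha\epsilon^2)^{-3})$. The leading factor is large, but it does not depend on the dimension.
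2. The number of known correspondences does not depend on $k$ or $p$ at fixed accuracy. They are far too few to estimate $\beta^*$ on their own.
3. The error decays only logarithmically in $n$, even when $\sigma=0$. The next section gives evidence that this is unavoidable for efficient methods.

## 4 Computational Limits

We use the low-degree framework (Kunisky et al., 2019). It gives unconditional bounds on polynomial tests, which are commonly taken as evidence of computational hardness. They are not lower bounds against all polynomial-time algorithms.

**Definition 1.** Let $p\to\infty$. An error level $\epsilon$ is *degree-$D$ hard* if there are distributions $\mathbb P,\mathbb Q$ on data sets $(A,y)$, with $m+k$ labeled rows and $n$ further rows, such that the following hold.

(a) Under $\mathbb P$, a $k$-sparse unit vector $\beta^*$ is drawn, and the data follow the model outside an event of probability $o(1)$.

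(b) Suppose an estimator using $m$ labeled rows has error at most $\epsilon$ with probability at least $0.9$, for every such $\beta^*$ and every admissible adversary. Then one call to it and $O(kp)$ further operations give a test that accepts with probability at least $0.9-o(1)$ under $\mathbb P$ and $o(1)$ under $\mathbb Q$.

(c) Uniformly over polynomials $f$ of degree at most $D$ in $A$, whose coefficients are arbitrary functions of $y$,
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

The construction rests on a channel that sometimes transmits a Gaussian variable exactly, and yet reveals none of its low moments.

**Lemma 3 (Hiding channel).** *For each $J\ge1$ there is $C_0$ such that, with $K(y)=C_0(1+y^{2J})$, the following holds for all sufficiently small $\pi>0$. There exist $Z\sim\mathcal N(0,1)$, a variable $Y\in\mathbb R\cup\{*\}$ and an event $\mathcal E$ such that:*

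*(i) $\mathcal E$ has probability $\pi$, is independent of $Z$, and $Y=Z$ on $\mathcal E$;*

*(ii) $\mathbb E[h_j(Z)\mid Y]=0$ for $1\le j\le2J+1$;*

*(iii) on $\mathbb R$, the variable $Y$ has the sub-probability density $\pi K(y)\varphi(y)$.*

The growth of $K$ measures the number of false values needed to conceal a large true value. A permutation has a limited supply of large values, and this determines how much of $\beta^*$ it can hide.

**Theorem 3.** *Fix $J\ge1$, $\eta\in(0,1/4)$ and $\sigma\in[0,1]$. Suppose that*

$$p^\eta\le k\le p^{1/2-\eta},\qquad n\ge k,\qquad m\le\tfrac\eta3\,k\log p,$$

*and let $D=\lfloor k^{\eta/(2J+1)}\rfloor$. There are $\alpha_J,c_J>0$, depending only on $J$, such that the following hold for fixed $\alpha>0$.*

*(i) In the permutation model with $\alpha\le\alpha_J$ and $n\le k^{2J+2-\eta}$, the error $c_J\,\alpha^{-1/(2J)}/\sqrt{\log n}$ is degree-$D$ hard.*

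*(ii) In the zero-sum gross-error model with $\alpha\le\alpha_J$ and $n\le k^{2J+2-\eta}$, the error $0.99$ is degree-$D$ hard.*

*(iii) In the permutation model with $\alpha<1/2$ and $n\le k^{2-\eta}$, the error $0.99$ is degree-$D$ hard.*

Choosing $t^2=(\eta/4)\log k$ in Theorem 1 gives the matching upper bound.

**Corollary 1.** *In the setting of Theorem 3, let $\|\beta^*\|_2=1$, $\alpha\le\alpha_J$, $m\ge(\log n)^{2J+1}$ and $k^{2J+\eta}\le n\le k^{2J+2-\eta}$. For large $p$, Algorithm 1 attains error of order*

$$\frac{\alpha^{-1/(2J)}}{\sqrt{\log n}}$$

*with probability at least $0.9$, and a smaller constant multiple of this error is degree-$D$ hard. The constants depend only on $J$ and $\eta$.*

The following proposition shows that this barrier is computational.

**Proposition 1.** *Assume (C1)–(C4) with $\sigma=0$.*

*(i) If $m=1$ and $n\ge C\alpha^{-4}k\log p$, an inefficient estimator has relative error at most $C\alpha^{-7/2}n^{-1/2}\log n$ with probability at least $0.9$. Here $C$ is absolute.*

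*(ii) If $m=0$ and $\alpha<1/2$ is fixed, no estimator has relative error below one with probability greater than $1/2+o(1)$ for all signals and adversaries, as $n\to\infty$.*

**Remarks on Theorem 3 and Proposition 1:**

1. Compare Theorem 3(ii) with Theorem 1 for $J=1$. Permutations allow consistent estimation from $k^{2+\eta}$ measurements at every fixed $\alpha$. For gross errors, the low-degree exponent is unbounded as $\alpha\to0$. The loss occurs in passing from (2) to (3), and the zero-sum constraint does not repair it.
2. Theorem 3 holds for $m$ up to a small multiple of $k\log p$. At a large multiple, the labeled rows alone suffice for ordinary compressed sensing.
3. Part (iii) is the familiar $k^2$ barrier for symmetric mixtures of sparse regressions (Brennan & Bresler, 2020; Arpino & Venkataramanan, 2023). We include it because it is also realized by a permutation.
4. Theorem 2 is optimal in the same sense when $\alpha\le\alpha_1$, $p^{1+\eta}\le n\le p^{2-\eta}$ and $\log^3n\le m\le p^{1/2-\eta}$. To see this, take $t^2=(\eta/3)\log p$, and apply Theorem 3(i) with $J=1$, $k=\lfloor p^{1/2-\eta/5}\rfloor$ and $\eta/5$ in place of $\eta$.

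## 5 Conclusion

A permutation preserves the number of large measurements. Together with a few known correspondences, this fact permits efficient estimation under any fixed fraction of adversarial mismatches below one, provided the protected positions are independent of the data. For small $\alpha$, the resulting logarithmic rate is optimal in the low-degree framework, and the gross-error relaxation gives no useful estimate in that framework.

We have not determined the rate for $\alpha_J<\alpha<1/2$, nor treated protected positions chosen after seeing $A_2$. It would also be valuable to replace the low-degree bounds by reductions from standard hardness assumptions.

# Supplementary Material

We use three published facts.

**(F1)** If $F$ is a polynomial of degree at most $j$ in independent Gaussians and $q\ge2$, then $\|F\|_{L^q}\le(q-1)^{j/2}\|F\|_{L^2}$ (Janson, 1997, Chapter 5).

**(F2)** If $\ell$ is 1-Lipschitz, the $x_i$ are i.i.d. and the $\varepsilon_i$ are independent uniform signs, then
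$$\mathbb E\sup_F\sum_i\big(\ell(F(x_i))-\mathbb E\,\ell(F(x_i))\big)\le2\,\mathbb E\sup_F\sum_i\varepsilon_iF(x_i).$$
This is symmetrization followed by contraction (Ledoux & Talagrand, 1991).

**(F3)** The empirical measure $\gamma_n$ of $n\ge3$ standard normals satisfies $\mathbb EW_2^2(\gamma_n,\mathcal N(0,1))\le Cn^{-1}\log\log n$, where $W_2$ is the quadratic Wasserstein distance (Bobkov & Ledoux, 2019, Corollary 6.14).

## S1 Proof of Theorem 1

The estimator is scale equivariant, so assume $\nu=1$. Then $X=A_2\beta^*+w_2$ has i.i.d. standard normal entries. Since $\big|\|y_2\|_2-\|X\|_2\big|\le\log n$, we have $\hat\nu\in[1/2,2]$ with probability at least $0.99$. We work on this event and on those of Lemmas 1 and 2.

**Step 1: a deterministic inequality.** Let $\|v\|_2=1$ and $\|v\|_1\le L$. Thresholding changes each entry by at most $L^{-j}$, so $|\langle T_j-\tilde T_j,v^{\otimes j}\rangle|\le1$. Also,
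$$|\langle\tilde T_j,v^{\otimes j}\rangle|\le\|B_j^Tv\|_2\le\|W^{1/2}v\|_2.$$
The monomial $z^{2J}$ is a linear combination of $h_0,h_2,\dots,h_{2J}$. Therefore
$$\frac1M\sum_{i\in\mathcal I}\langle a_i,v\rangle^{2J}\le C\big(1+\|W^{1/2}v\|_2\big).$$
By Lemma 2 and Jensen's inequality, the left side is at least $\frac{\alpha}{80}\big(t|\langle\beta^*,v\rangle|-1\big)_+^{2J}$. Taking roots and using $x^{1/(2J)}\le x$ for $x\ge1$ gives
$$|\langle\beta^*,v\rangle|\le\delta_0\big(1+\|W^{1/2}v\|_2\big),\qquad\delta_0=C\alpha^{-1/(2J)}/t.\tag{6}$$

**Step 2: the known correspondences.** Put $\xi=\hat\mu-\beta^*$. It has mean zero and covariance $(I+\beta^*\beta^{*T})/m\preceq2I/m$. By (C4) it is independent of $W$, so
$$\mathbb E[\xi^TW\xi\mid W]\le2\operatorname{tr}(W)/m.$$
Lemma 1 gives $\operatorname{tr}W=\sum_j\|\tilde T_j\|_F^2\le Ct^{4J}$. By Markov's inequality, outside an event of probability $0.01$,
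$$\omega_0:=\|W^{1/2}\xi\|_2\le Ct^{2J}/\sqrt m\le C/t.$$

**Step 3: optimality.** Let $d=\beta^*-\hat\beta$ and $\omega=\|W^{1/2}d\|_2$. We may assume $\|d\|_2>1/t$. Since $\|d\|_1\le\sqrt k+4\sqrt k$, inequality (6) applies to $v=d/\|d\|_2$.

The vector $\beta^*$ is feasible in (4), so the first-order condition gives $\langle\hat\beta+W(\hat\beta-\hat\mu),d\rangle\ge0$. Substituting $\hat\beta=\beta^*-d$ and using (6),
$$\|d\|_2^2+\omega^2\le\langle\beta^*,d\rangle-\xi^TWd\le\delta_0\|d\|_2+(\delta_0+\omega_0)\,\omega.$$
By Cauchy–Schwarz, $\|d\|_2\le2\delta_0+\omega_0$. This proves (5), with total failure probability at most $0.06$. ∎

## S2 Lemmas 1 and 2

The hypotheses of Theorem 1 imply
$$t^2\le\tfrac13\log n,\qquad M\ge n^{2/3},\qquad\alpha\ge(\log n)^{-J},\qquad k\log p\le\sqrt n.\tag{7}$$
Taking $t\ge C$ makes $n$ as large as we need.

**Proof of Lemma 1.** Fix $j$, put $u=(et)^j$, and define
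$$\mathcal K=\{\Theta:\|\Theta\|_F\le1,\ \|\Theta\|_1\le6uL^j\},\qquad F_\Theta(a)=\langle H_j(a),\Theta\rangle,\qquad\ell(x)=(|x|-u)_+.$$
For $\Theta\in\mathcal K$, fact (F1) with $q=t^2$ gives
$$\mathbb E\,\ell(F_\Theta(a))\le u\,\mathbb E(|F_\Theta(a)|/u)^{q}\le ue^{-jt^2}\le uM/n.$$

Let $\Delta=\sup_{\Theta\in\mathcal K}\sum_{i\le n}\big(\ell(F_\Theta(a_i))-\mathbb E\,\ell(F_\Theta(a_i))\big)$. It is nonnegative because $0\in\mathcal K$. By (F2),
$$\mathbb E\Delta\le12uL^j\,\mathbb E\Big\|\sum_{i\le n}\varepsilon_iH_j(a_i)\Big\|_\infty.$$
Given the signs, each of the $p^j$ entries of this sum is a Gaussian polynomial of degree $j$ with second moment at most $n$. Applying (F1) with $q=j\log p$ bounds the expected maximum by $e(j\log p)^{j/2}\sqrt n$. Hence
$$\frac{\mathbb E\Delta}{uM}\le\frac{Ct^{2J}e^{t^2}(k\log p)^J}{\sqrt n}\le Ct^{2J}e^{-t^2/2}\le\frac{0.02}J.$$

With probability at least $0.98$, we therefore have $\Delta\le uM$ for all even $j\le2J$. On this event, for every $\mathcal I$ of size $M$ and every $\Theta\in\mathcal K$,
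$$\sum_{i\in\mathcal I}|F_\Theta(a_i)|\le uM+\sum_{i\le n}\ell(F_\Theta(a_i))\le3uM.$$
By rescaling, every tensor $\Theta$ satisfies
$$\langle T_j,\Theta\rangle\le\max\big\{3u\|\Theta\|_F,\ \|\Theta\|_1/(2L^j)\big\}.$$
Take $\Theta=\tilde T_j$. The left side equals $\|\tilde T_j\|_F^2$. The nonzero entries of $\tilde T_j$ exceed $L^{-j}$ in magnitude, so $\|\tilde T_j\|_1\le L^j\|\tilde T_j\|_F^2$. It follows that $\|\tilde T_j\|_F\le3u$. ∎

**Proof of Lemma 2.** Define $\tau$ by $\bar\Phi(\tau)=M/(20n)$. For large $t$ we have $t\le\tau\le2t$. The Gaussian hazard rate is increasing, and at $\tau$ it is at most $\tau+1/\tau$. Thus $\bar\Phi(\tau-1/\tau)\le e^2\bar\Phi(\tau)$.

Let $\Omega_\tau=\{i\in\Omega:X_i\ge\tau\}$. By (C3), (7) and Chernoff's bound, with probability at least $0.99$,
$$\#\{i:X_i\ge\tau-1/\tau\}\le M/2,\qquad|\Omega_\tau|\ge\alpha M/40.$$
Let $\mathcal B=\{i:|\zeta_i|>1/(2\tau)\}$. Then $|\mathcal B|\le4\tau^2\log^2n\le6\log^3n$.

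Suppose $i\notin\mathcal B$ and $(y_2)_i\ge\tau-1/(2\tau)$. Then $(PX)_i\ge\tau-1/\tau$. Because $P$ is a permutation, at most $M/2$ indices have this last property. So fewer than $M$ entries of $y_2$ reach $\tau-1/(2\tau)$, and all of them are selected. In particular,
$$Q:=\Omega_\tau\setminus\mathcal B\subset\mathcal I,\qquad|Q|\ge|\Omega_\tau|/2\ge\alpha M/80.$$

Write $a_i=X_i\beta^*+a_i^\perp$. The vectors $a_i^\perp\sim\mathcal N(0,I-\beta^*\beta^{*T})$ are independent of $X$ and $\Omega$. With probability at least $0.99$,
$$\max_i\|a_i^\perp\|_\infty\le C\sqrt{\log(np)},\qquad\Big\|\sum_{i\in\Omega_\tau}a_i^\perp\Big\|_\infty\le C\sqrt{|\Omega_\tau|\log(np)}.$$
For $\|v\|_1\le L$, it follows from these bounds and (7) that
$$\Big|\frac1{|Q|}\sum_{i\in Q}\langle a_i^\perp,v\rangle\Big|\le CL\sqrt{\log(np)}\,\frac{\sqrt{|\Omega_\tau|}+|\mathcal B|}{|\Omega_\tau|}\le Ct\sqrt{\frac{k\log(np)}{\alpha M}}\le1.$$
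The average of $X_i$ over $Q$ is at least $\tau\ge t$, which completes the proof. ∎

## S3 Proof of Theorem 2

We repeat the argument with $j=2$, $J=1$ and $L=1$. The first three bounds in (7) still hold.

In Lemma 1, replace the entrywise norms $\|\cdot\|_1,\|\cdot\|_\infty$ by the nuclear and operator norms. The standard covariance bound (Vershynin, 2018, Chapter 4) and desymmetrization give
$$\mathbb E\Big\|\sum_i\varepsilon_iH_2(a_i)\Big\|_{\rm op}\le C\sqrt{np}.$$
Thus $\mathbb E\Delta/(uM)\le Ce^{-t^2/2}$. Eigenvalue thresholding gives $\langle T_2,\tilde T_2\rangle=\|\tilde T_2\|_F^2$ and $\|\tilde T_2\|_*\le\|\tilde T_2\|_F^2$. Hence $\|\tilde T_2\|_F\le3(et)^2$, as before.

In Lemma 2, use the bounds $\max_i\|a_i^\perp\|_2\le3\sqrt n$ and $\|\sum_{i\in\Omega_\tau}a_i^\perp\|_2\le C\sqrt{p|\Omega_\tau|}$, which hold together with probability at least $0.99$. The average of $a_i^\perp$ over $Q$ then has Euclidean norm at most
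$$C\sqrt{\frac p{\alpha M}}+\frac{C\sqrt n\log^3n}{\alpha M}\le1.$$
So the conclusion of Lemma 2 holds for all unit $v$.

Finally, $\|T_2-\tilde T_2\|_{\rm op}\le1$, so (6) holds for all unit $v$. The estimator $(I+W)^{-1}W\hat\mu$ is the unconstrained minimizer in (4). Steps 2 and 3 now apply, with no $\ell_1$ condition to check. ∎

## S4 Two Lemmas for the Lower Bounds

**Proof of Lemma 3.** The polynomials $h_0,h_2,\dots,h_{2J}$ are linearly independent on $[-1,1]$. Inverting their Gram matrix in $L^2([-1,1],\varphi)$ gives bounded even functions $\psi_0,\dots,\psi_J$, supported on $[-1,1]$, with
$$\mathbb E[\psi_i(g)h_{2j}(g)]=\mathbf 1\{i=j\}.$$
Choose $C_0$ so that $K(y)\ge2\sum_j|h_{2j}(y)|\,\|\psi_j\|_\infty$ for all $y$. Put $\kappa=\mathbb EK(g)$ and
$$R(y,z)=K(y)-2\sum_{j=0}^Jh_{2j}(y)\psi_j(z)\in[0,2K(y)].$$
Then $\mathbb ER(y,g)=K(y)-2$ and $\mathbb ER(g,z)=\kappa-2\psi_0(z)\in[0,2\kappa]$.

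For $\pi\le1/(2+2\kappa)$, define the law of $(Y,Z)$ as the sum of four measures:

1. $Z$ has density $\pi\varphi$ and $Y=Z$. This part is the event $\mathcal E$.
2. $Z$ has density $\pi\varphi$ and $Y=-Z$.
3. $(Y,Z)$ has density $\pi\varphi(y)\varphi(z)R(y,z)$.
4. $Y=*$, and $Z$ has density $\varphi(z)\big[1-2\pi-\pi(\kappa-2\psi_0(z))\big]\ge0$.

The densities of $Z$ add up to $\varphi$, which gives (i). The densities of $Y$ on $\mathbb R$ add up to $\pi K\varphi$, which gives (iii).

For $1\le j\le2J+1$, the signed measure $\mathbb E[h_j(Z);Y\in dy]$ has density
$$\pi\varphi(y)\big[h_j(y)+h_j(-y)+\mathbb E\,h_j(g)R(y,g)\big].$$
For odd $j$ this vanishes by symmetry. For even $j$ the last term is $-2h_j(y)$, so it vanishes again. Since $\mathbb Eh_j(Z)=0$, we also have $\mathbb E[h_j(Z);Y=*]=0$. This proves (ii). ∎

**Lemma 4 (Low-degree bound).** *Let $k,m,p$ be as in Theorem 3, fix $r\ge1$, and suppose $1\le D\le\sqrt k$ and $nD^r\le k^{r+1}$. Put $k'=k-1$. Let $v\in\mathbb R^{p-1}$ have entries $1/\sqrt{k'}$ on a uniformly random set of size $k'$, and zero elsewhere.*

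*Under $\mathbb P$, there are $n+m+k$ rows $(x_i,O_i)$ with*
$$x_i=Z_iv+(I-vv^T)g_i,\qquad Z_i\sim\mathcal N(0,1),\quad g_i\sim\mathcal N(0,I).$$
*The vector $v$, the pairs $(Z_i,O_i)$ and the vectors $g_i$ are mutually independent. For $n$ of the rows, $\mathbb E[h_j(Z_i)\mid O_i]=0$ for $1\le j\le r$. Under $\mathbb Q$, the $O_i$ have the same law, and the $x_i$ are independent standard Gaussian vectors, independent of the $O_i$.*

*Then $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}$, uniformly over polynomials $f$ of degree at most $D$ in $(x_i)$ with coefficients depending on $(O_i)$.*

*Proof.* Put $\lambda_{ij}=\mathbb E[h_j(Z_i)\mid O_i]$, so that $\mathbb E\lambda_{ij}^2\le1$. The Hermite generating function gives
$$\mathbb E_{\mathbb P}[H_j(x_i)\mid O_i,v]=\lambda_{ij}v^{\otimes j}.$$
Expand $f$ in the Hermite basis of the $x_i$. The degree-zero term has the same mean under $\mathbb P$ and $\mathbb Q$. Applying Cauchy–Schwarz to the other terms,
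$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\operatorname{Var}_{\mathbb Q}(f)\sum_{1\le\sum_i j_i\le D}\mathbb E\big[\rho^{\sum_i j_i}\big]\prod_i\mathbb E\lambda_{ij_i}^2.$$
Here $\rho=\langle v,v'\rangle\ge0$ for an independent copy $v'$ of $v$. The sum is at most $\mathbb EF_{\le D}(\rho)-1$, where $F_{\le D}$ is the degree-$D$ Taylor polynomial of
$$F(z)=(1-z)^{-(m+k)}\Big(1+\frac{z^{r+1}}{1-z}\Big)^n.$$

Let $z_0=D/k'$, which is at most $1/2$ for large $k$. Let $E=2(m+k)+2nz_0^r$. For $\rho\le z_0$ we have $F_{\le D}(\rho)\le F(\rho)\le e^{\rho E}$. For $\rho>z_0$, the nonnegativity of the coefficients gives
$$F_{\le D}(\rho)\le(\rho/z_0)^DF(z_0)\le e^{\rho(k'+E)}.$$
In both cases $F_{\le D}(\rho)\le e^{\Lambda k'\rho}$, where
$$\Lambda=1+E/k'\le\eta\log p+O(1).$$

The overlap $k'\rho$ is hypergeometric. Its moment generating function is bounded by that of the corresponding binomial (Hoeffding, 1963). Therefore
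$$\mathbb EF_{\le D}(\rho)\le\exp\Big(\frac{k'^2e^\Lambda}{p-1}\Big)=\exp\big(O(p^{-\eta})\big)=1+o(1).\qquad∎$$

## S5 Proof of Theorem 3

**The common construction.** Take $v$ as in Lemma 4, and let $\beta^*=(\sqrt{1-b^2},\,bv)$ for a parameter $b\in(0,1]$. This is a $k$-sparse unit vector. Write a row of the sensing matrix as $(x^0,x)$ with $x\in\mathbb R^{p-1}$, and let $w$ be its noise. Its true measurement is
$$V+bZ,\qquad V=\sqrt{1-b^2}\,x^0+w,\qquad Z=\langle x,v\rangle.$$

Labeled rows report their true measurement. For each other row, independently, we draw $(Y,\mathcal E)$ given $Z$ from a channel specified below. The row reports $V+bY$ if $Y\ne*$. Otherwise it reports a value generated independently of $Z$.

Let $\Omega$ be the set of rows where $\mathcal E$ occurs. It is independent of the matrices and the noise, and its rows report correctly. In each case $\Pr(\mathcal E)>\alpha$, so $|\Omega|\ge\alpha n$ with probability $1-o(1)$. Given $\Omega$, the reports can be generated from $(\beta^*,A_2,w_2)$ and independent randomness, as (C4) requires.

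Let $O$ consist of $x^0$, $w$ and the reported value. If $\mathbb E[h_j(Z)\mid Y]=0$ for $1\le j\le r$, then $\mathbb E[h_j(Z)\mid O]=0$ for these $j$. We use $r=2J+1$ in parts (i) and (ii), and $r=1$ in part (iii). In each case $nD^r\le k^{r+1}$. Lemma 4 then defines $\mathbb Q$ and gives property (c) of Definition 1.

**Property (b), for error $0.99\,b$.** Run the estimator without the $k$ extra labeled rows. Let $\hat u$ be the normalized vector of the last $p-1$ coordinates of its output, and reject if these coordinates are all zero. If the error is at most $0.99\,b$, then
$$\langle\hat u,v\rangle\ge\sqrt{1-0.99^2}>0.14.$$
Accept if the average of $y_i\langle x_i,\hat u\rangle$ over the extra rows exceeds $0.07\,b$.

Given $\hat u$ and $v$, this average has mean $b\langle\hat u,v\rangle$ under $\mathbb P$ and mean zero under $\mathbb Q$. Its variance is at most $4/k$ under both. In every case below $b^2k\to\infty$, so Chebyshev's inequality gives (b).

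It remains to choose $b$ and the channel, and to verify (a). The following observation does this for permutations.

**Sorting principle.** Suppose that, given $\Omega$, the reports outside $\Omega$ have a joint law within $o(1)$ in total variation of i.i.d. $\mathcal N(0,\nu^2)$. The true measurements outside $\Omega$ are exactly i.i.d. $\mathcal N(0,\nu^2)$. Let $P$ fix $\Omega$ and match the two lists in increasing order, and let $\zeta$ be the remaining difference.

Then $\|\zeta\|_2^2$ equals $|\Omega^c|$ times the squared $W_2$ distance between the two empirical measures. By the triangle inequality through $\mathcal N(0,\nu^2)$, fact (F3) and Markov's inequality, $\|\zeta\|_2\le\nu\log n$ with probability $1-o(1)$. No independence between the two lists is needed. Thus (a) holds.

**Part (i).** Use Lemma 3 with $\pi=2\alpha$, and set
$$b=c\,\alpha^{-1/(2J)}/\sqrt{\log n},\qquad\delta=b/\nu\le b.$$
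For large $p$ we have $b<1$. If $Y\ne*$, the report divided by $\nu$ is $\sqrt{1-\delta^2}\,U+\delta Y$, where $U$ is a standard normal independent of $(Y,Z,\mathcal E)$.

For independent standard normals $U,Y$, the law of $Y$ given $\sqrt{1-\delta^2}\,U+\delta Y=z$ is $\mathcal N(\delta z,1-\delta^2)$. By Lemma 3(iii), the normalized reports with $Y\neq *$ therefore have the sub-probability density
$$q(z)=\pi\varphi(z)\,\mathbb EK\big(\delta z+\sqrt{1-\delta^2}\,g\big)\le C_1\alpha\big(1+(\delta z)^{2J}\big)\varphi(z),\tag{8}$$
where $C_1$ depends only on $J$.

Choose $\alpha_J$ small enough for Lemma 3 and so that $C_1\alpha_J\le1/2$. Choose $c$ so that $C_1(4c)^{2J}\le1/2$. Then (8) gives
$$q(z)\le\varphi(z)\qquad\text{for }|z|\le4\sqrt{\log n}.$$
In other words, the channel asks for no more values of any size in this range than the true measurements supply. The excess outside the range is
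$$\theta:=\int(q-\varphi)_+\le C\int_{|z|>4\sqrt{\log n}}(1+z^{2J})\varphi(z)\,dz=O(n^{-7}).$$

Let each row with $Y=*$ report $\nu$ times an independent draw from the density proportional to $(\varphi-q)_+$. These rows have probability $1-\int q$, while $\int(\varphi-q)_+=1-\int q+\theta$. Hence the density of a normalized report is within $2\theta$ of $\varphi$ in $L^1$.

The event $\mathcal E$ contributes exactly $\pi\varphi$ to this density. So, conditionally on $\mathcal E^c$, the density is within $2\theta/(1-\pi)$ of $\varphi$. Since $n\theta\to0$, the sorting principle applies. This proves (i) with $c_J=0.99\,c$.

**Part (ii).** Use the same channel with $b=1$, and let rows with $Y=*$ report $V$. The difference $e_i^0$ between the report and the true measurement vanishes on $\Omega$. The $e_i^0$ are i.i.d. with finite variance. Their mean is zero because $K\varphi$ is even.

Let $\bar e$ be the average of $e^0$ over $\Omega^c$. Set $\zeta=\bar e\,\mathbf 1_{\Omega^c}$ and $e=e^0-\zeta$. Then $e_\Omega=0$ and $\sum_ie_i=0$. Moreover,
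$$\|\zeta\|_2^2=\Big(\sum_ie_i^0\Big)^2\Big/|\Omega^c|$$
is bounded in probability. Thus (3) holds with $\|\zeta\|_2\le\nu\log n$, with probability $1-o(1)$.

**Part (iii).** Take $b=1$ and $Y=\pm Z$ with an independent uniform sign. Let $\mathcal E$ be the event that the sign is positive. Then $\mathbb E[Z\mid Y]=0$. The reports $V-Z$ outside $\Omega$ are i.i.d. $\mathcal N(0,\nu^2)$, so the sorting principle applies. ∎

## S6 Proof of Proposition 1

**Part (i).** With probability at least $0.99$ we have $\hat\nu/\nu\in[1/2,2]$. Put
$$\epsilon=2\hat\nu\log n\,\sqrt{2/(\alpha n)},\qquad\Delta=64\epsilon/\alpha^2.$$
Call a $k$-sparse vector a *candidate* if it fits at least $\alpha n/2$ entries of $y_2$ to within $\epsilon$. At most $\alpha n/2$ entries of $\zeta$ exceed $\epsilon$ in magnitude, so $\beta^*$ is a candidate.

The slabs $\{a:|\langle a,u\rangle|\le x\}$ with $2k$-sparse $u$ form a class of VC dimension $O(k\log p)$. By the VC inequality (Vershynin, 2018, Chapter 8), with probability at least $0.99$ all their empirical frequencies are within $\alpha^2/32$ of their probabilities. If $\|u\|_2\ge\Delta$, the slab with $x=2\epsilon$ has probability at most $\alpha^2/40$. Hence two candidates at distance at least $\Delta$ fit at most $\alpha^2n/16$ common entries.

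If $\lceil4/\alpha\rceil$ candidates were pairwise this far apart, Bonferroni's inequality would give $n\ge2n-25n/32$, which is false. So a maximal $\Delta$-separated set of candidates has fewer than $5/\alpha$ members. One of them is within $\Delta$ of $\beta^*$.

Return the member with the smallest residual on the known correspondence, which is independent of the list. The member near $\beta^*$ has residual at most $3\Delta$ with probability at least $0.99$. A member at distance $x$ from $\beta^*$ has such a residual with probability at most $2.4\Delta/x$. By a union bound, the error is at most $1200\Delta/\alpha$ with probability at least $0.9$ overall. This is the stated bound.

**Part (ii).** Let $(y_2)_i=\varepsilon_i\langle a_i,\beta^*\rangle$ with independent uniform signs $\varepsilon_i$. By the sorting principle, these data follow the model with probability $1-o(1)$. Their law is the same for $\beta^*$ and $-\beta^*$. No vector is at distance less than $\|\beta^*\|_2$ from both, which proves the claim. ∎
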